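\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\X}{\bm{X}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\acc}{\mathrm{acc}}

\begin{document}

\title{First-order sampling error of the random-batch Monte Carlo method with singular kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
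The random-batch Monte Carlo method of Li, Xu and Zhao moves one particle by $m$ random-batch Langevin steps of size $\tau$ under the smooth part of the potential, and then accepts or rejects the move using the singular part. Its original error estimate has order $1/2$ and concerns a single proposal. We prove first-order estimates for the complete algorithm. The leading error of the proposal density is shown to be symmetric under reversal of the move, so that it does not disturb detailed balance. As a result, up to a logarithm, the relative entropy per particle between the random-batch chain and the exact chain, both run with a Poisson clock, is $O(\tau^2)$ and grows at most linearly in time. The constants do not depend on the singular part, which may be any measurable kernel, hard cores included. For the periodic Coulomb gas in two and three dimensions, in the mean field regime and at every temperature, the $k$-particle marginals of the invariant measure are within $C\sqrt{k}\,\tau$ of the Gibbs marginals in total variation, uniformly in the number of particles. The order in $\tau$ is optimal.
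\end{abstract}

\section{Introduction}\label{sec:intro}

Equilibrium properties of a system of $N$ particles are averages with respect to the Gibbs distribution
\begin{gather}\label{eq:Gibbs}
\pi(\X)\propto e^{-\beta H(\X)},\qquad H(\X)=w\sum_{i=1}^N V(x_i)+w^2\sum_{i<j}U(x_i-x_j),
\end{gather}
where $\X=(x_1,\dots,x_N)$ and $\beta,w>0$. When the kernel $U$ has long range, each move of the Metropolis algorithm needs $O(N)$ operations. When $U$ is also singular, Langevin samplers with mini-batches \cite{WT,JLL} face unbounded forces.

The random-batch Monte Carlo (RBMC) method of Li, Xu and Zhao \cite{LXZ} addresses both difficulties by writing $U=U_1+U_2$, with $U_1$ smooth and $U_2$ singular. A particle is displaced by a Langevin equation driven by $V$ and $U_1$, and $U_2$ is used in a Metropolis test. If the equation is solved exactly, the chain is reversible with respect to $\pi$ \cite[Theorem 2.1]{LXZ}. In the algorithm it is solved up to time $T=m\tau$ by $m$ Euler steps, each using $p-1$ randomly chosen particles. The main estimate of that work \cite[Theorem 3.1]{LXZ} compares the exact proposal $Q$ with the computed proposal $\wt Q$:
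\begin{gather}\label{eq:LXZ}
\sup_x W_2\big(Q(x,\cdot),\wt Q(x,\cdot)\big)\le C\sqrt{(e^{CT}-1)\Big(\frac{\|\nabla U_1\|_\infty}{p-1}\tau+(1+D^2)\tau^2\Big)},
\end{gather}
where $D=1/(\beta w^2(N-1))$. Neither the rejection step nor the iteration of moves enters \eqref{eq:LXZ}, and the estimate does not imply that RBMC is consistent. For fixed $m$, which is the case used in practice, its right side is of order $\tau$. The same order is achieved by deleting the drift altogether, and the resulting chain ignores $V$ and $U_1$.

Sharper results have since been obtained for schemes without rejection. For stochastic gradient Langevin dynamics, Li and Wang \cite{LW}, extending \cite{MFWB}, proved a uniform-in-time relative entropy bound $O(\tau^2)$. They assume smooth drifts, a logarithmic Sobolev inequality and a warm start. Paulin and Whalley \cite{PW1,PW2} proved a $W_2$ bias $O(\tau)$ for strongly convex potentials with Lipschitz gradient. For the random batch method, see \cite{JLYZ} for the invariant measure and \cite{HJL} for an entropy bound $O(\tau^2+1/N)$ per particle. For a splitting method with rejection, Li, Liu and Peng \cite{LLP} estimated the energy error within one iteration of a Hamiltonian variant. We know of no earlier bound on the sampling error of RBMC itself. General perturbation theory \cite{Mit,NR} bounds the bias by the one-step error times the relaxation time; see \cite{LSZ} for a review and for refinements for Gibbs samplers. For fixed $m$, the one-step error here has order $\tau$ in total variation and the relaxation time has order at least $N/\tau$, so these general bounds do not tend to zero.

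In this paper we estimate the error of the complete algorithm, under the smoothness hypotheses of \eqref{eq:LXZ}. There are three results.
\begin{enumerate}
\item Theorem \ref{thm:proposal} replaces \eqref{eq:LXZ} by a pointwise expansion of $d\wt Q/dQ$. The leading term has order $\tau$ and is \emph{symmetric} in the two ends of the move. The remainder has order $\tau\sqrt T$.
\item Theorem \ref{thm:chain} treats the chain with rejection, for an \emph{arbitrary} measurable $U_2$. Suppose the initial entropy is $O(N)$ and each particle has received Langevin time $s$ on average. Then the relative entropy per particle between RBMC and the exact chain is $O(\tau^2(s+\log^2(e+1/T)))$. No functional inequality is needed. If the exact chain has a spectral gap, the distance to $\pi$ is also controlled uniformly in time.
\item Theorem \ref{thm:coulomb} treats the periodic Coulomb gas, an application proposed in \cite{LXZ}. The invariant measure $\wt\pi$ of RBMC satisfies $\|\wt\pi^{(k)}-\pi^{(k)}\|_1\le C\sqrt k\,\tau$ for all $k\le N$, with $C$ independent of $N$ and no smallness condition on the interaction. Proposition \ref{prop:sharp} shows that the order is exact.
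\end{enumerate}
The last two are the main contributions. The first is a random-batch, short-time version of the density expansions for the Euler scheme in \cite{BT,KM,GL}, and it is proved by the parametrix method, as in \cite{KM}.

We comment on the range of parameters. Our estimates hold for every $D>0$, with constants that stay bounded when $T/D$ and $T(1+D)$ do. In the mean field regime, $w\sim1/N$ and $\beta\sim N$, they are therefore uniform in $N$. In the molecular regime $D\sim1/N$, and uniform constants require $T=O(1/N)$. When $D\ll T$ we do not improve \eqref{eq:LXZ}, which remains valid down to $D=0$.

Section \ref{sec:split} recalls the two chains. Section \ref{sec:error} contains the error estimates for a general kernel, and Section \ref{sec:coulomb} those for the Coulomb gas. Section \ref{sec:conc} concludes. Two auxiliary lemmas are proved in the appendices.

\section{Splitting Monte Carlo method and its random-batch version}\label{sec:split}

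The particles lie in $\Omega=\R^d$ or $\Omega=\T^d=\R^d/\mathbb Z^d$. Functions on $\T^d$ are viewed as periodic functions, and proposals are generated in $\R^d$ and then projected. Let $\lambda=1/(w(N-1))$, $D=1/(\beta w^2(N-1))$ and $2\le p\le N$.

\begin{assumption}\label{ass}
The kernels $U_1,U_2$ are even, $V,U_1\in C^3$, and
\[
M_j:=\lambda\|\nabla^jV\|_\infty+\|\nabla^jU_1\|_\infty<\infty,\qquad j=1,2,3.
\]
The kernel $U_2:\Omega\to(-\infty,+\infty]$ is Borel measurable, and $0<\int e^{-\beta H}d\X<\infty$.
\end{assumption}

This is assumed throughout. We also take $M_1>0$, since otherwise RBMC is exact. The state space is $\{H<\infty\}$, and one move of the exact chain has three steps.

\emph{Step 1 ---} Draw $i$ uniformly from $\{1,\dots,N\}$. Put $x=x_i$ and
\[
\Phi=\lambda V+\frac1{N-1}\sum_{j\ne i}U_1(\cdot-x_j),\qquad u_2=\frac1{D(N-1)}\sum_{j\ne i}U_2(\cdot-x_j).
\]

\emph{Step 2 ---} Solve $dY=-\nabla\Phi(Y)\,dt+\sqrt{2D}\,dW$ with $Y(0)=x$, and propose $y=Y(T)$.

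\emph{Step 3 ---} Replace $x_i$ by $y$ with probability $\acc(x,y)=\min\{1,e^{u_2(x)-u_2(y)}\}$.

RBMC differs only in Step 2. It proposes $y=Y^m$, where $T=m\tau$, $Y^0=x$ and
\begin{gather}\label{eq:euler}
Y^{k+1}=Y^k-\tau\nabla\Phi_{\xi_k}(Y^k)+\sqrt{2D\tau}\,z_k,\qquad
\Phi_\xi=\lambda V+\frac1{p-1}\sum_{j\in\xi}U_1(\cdot-x_j).
\end{gather}
The $z_k$ are standard Gaussian vectors and the $\xi_k$ are uniform subsets of $\{1,\dots,N\}\setminus\{i\}$ of size $p-1$, all independent. Let $Q(x,\cdot)$ and $\wt Q(x,\cdot)$ be the two proposal laws on $\R^d$, with densities $q(x,y)$ and $\wt q(x,y)$. They depend on the other particles. Let $P$ and $\wt P$ be the transition kernels of the two $N$-particle chains.

A \emph{move} is a triple $\omega=(\X,i,z)$ with $z\in\R^d$. It leads to the configuration $\X'$ in which $x=x_i$ is replaced by $y=x+z$, and its reversal is $\omega'=(\X',i,-z)$. Define
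\begin{gather}
J(d\omega)=\frac1N\,\pi(d\X)\,q(x,y)\,\acc(x,y)\,dz,\qquad \eta(\omega)=\frac{\wt q(x,y)}{q(x,y)}-1 .
\end{gather}
In integrals against $J$ we write $F$ for $F(\X)$ and $F'$ for $F(\X')$. For bounded $f$ and $F$,
\begin{gather}\label{eq:gen}
\int f\,(P-I)F\,d\pi=\int f\,(F'-F)\,dJ,\qquad
\int f\,(\wt P-I)F\,d\pi=\int f\,(F'-F)(1+\eta)\,dJ .
\end{gather}
Let $g_t$ be the density of $\mathcal N(0,tI_d)$. The next lemma is the detailed balance of \cite{LXZ} in the form we need.

\begin{lemma}\label{lem:db}
Let $(B_s)_{s\le T}$ be the bridge of $\sqrt{2D}\,W$ from $x$ to $y$. Then
\begin{gather}\label{eq:FK}
q(x,y)=g_{2DT}(y-x)\,e^{\frac{\Phi(x)-\Phi(y)}{2D}}\;
\E\exp\Big[-\int_0^T\Big(\frac{|\nabla\Phi|^2}{4D}-\frac{\Delta\Phi}2\Big)(B_s)\,ds\Big],
\end{gather}
and $J$ is invariant under $\omega\mapsto\omega'$.
\end{lemma}

\begin{proof}
Formula \eqref{eq:FK} follows from Girsanov's theorem and It\^o's formula. Since the reversed bridge is again a bridge, $e^{-\Phi(x)/D}q(x,y)$ is symmetric in $(x,y)$. The density of $J$ is the product of this function, of $\min\{e^{-u_2(x)},e^{-u_2(y)}\}$, and of a factor involving only the other particles.
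\end{proof}

The Dirichlet form and the spectral gap of the exact chain are
\[
\cE(F)=\frac12\int(F'-F)^2dJ,\qquad \gap=\inf_F\frac{\cE(F)}{\Var_\pi F}.
\]
We write $\cH(\mu|\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu$ and $\chi^2(\mu|\nu)=\Var_\nu\frac{d\mu}{d\nu}$. The total variation norm $\|\mu-\nu\|_1$ is the $L^1$ distance between densities.

\section{Error estimates for the random batch sampling algorithm}\label{sec:error}

The parameters enter through three dimensionless numbers:
\begin{gather}\label{eq:param}
\delta=\tau\Big(\frac{M_1^2}{D}+M_2+M_3^{2/3}D^{1/3}\Big),\quad \theta=m\delta,\quad
\eps=\tau\Big(\frac{M_1^2}{(p-1)D}+M_2+M_3^{2/3}D^{1/3}\Big).
\end{gather}
Thus $\eps\le\delta\le\theta$, with $\eps$ proportional to $\tau$ and $\theta$ proportional to $T$. Fix any $\theta_0>0$ and assume $\theta\le\theta_0$. In this section, \emph{all constants depend only on $d$ and $\theta_0$}.

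\subsection{The transition probability of one proposal}

In the lemmas and proofs of this subsection we measure time in units of $\tau/\delta$ and length in units of $\sqrt{2D\tau/\delta}$. Let $\phi$ and $\phi_\xi$ be $\Phi/(2D)$ and $\Phi_\xi/(2D)$ in the new coordinates. The equation becomes $dY=-\nabla\phi\,dt+dW$ on $[0,\theta]$, and the step size becomes $\delta$.

The batch error $\zeta=\nabla\phi_\xi-\nabla\phi$ has mean zero. A sample mean has no larger variance without replacement than with replacement, so \eqref{eq:param} gives
\begin{gather}\label{eq:scaled}
|\nabla\phi_\xi|\le1,\qquad \delta\big(|\nabla^2\phi_\xi|+|\nabla^3\phi_\xi|\big)\le3\eps,\qquad \delta\,\E|\zeta|^2\le\eps .
\end{gather}
Put $G=\frac12(|\nabla\phi|^2-\Delta\phi)$, $\Sigma=\E\,\zeta\otimes\zeta$ and $A=\frac\delta2(\nabla^2\phi+\Sigma)$. Then
\begin{gather}\label{eq:Abound}
|G|+|\nabla G|\le C,\qquad \delta|\nabla G|+|A|+|\nabla A|\le C\eps .
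\end{gather}
Let $t_j=j\delta$. Let $q_t$ be the transition density of the diffusion, and $\wt q_j$ that of $j$ Euler steps. We let these kernels act on functions by $(\wt q_jF)(u)=\int\wt q_j(u,v)F(v)\,dv$, and $\wt q_0$ is the identity.

We write $|F(v)|\lesssim a\,\bg_t(v)$ if for every $c>1$ there is $C=C(c,d,\theta_0)$ such that $|F(v)|\le Ca\,g_{ct}(v)$. Such a bound absorbs factors $e^{C|v|/\sqrt t}$ and shifts of $v$ by $O(\sqrt t)$. Moreover $|\nabla^jg_t|\lesssim t^{-j/2}\bg_t$, times add under convolution, and $\bg_s\lesssim\bg_t$ for $t/2\le s\le t$. The following Gaussian bounds are of a standard kind and are proved in Appendix \ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
For $0<t\le\theta_0$ and $1\le j\le m$, we have $\wt q_j(u,y)\lesssim\bg_{t_j}(y-u)$ and
\[
|\nabla_uq_t(u,y)|+\big|\nabla_u^2[q_t(u,y)-g_t(y-u)]\big|\lesssim t^{-1/2}\bg_t(y-u).
\]
\end{lemma}

\begin{lemma}\label{lem:one}
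One has $\wt q_1(u,v)-q_\delta(u,v)=\delta A(u):\nabla^2g_\delta(v-u)+r(u,v)$, where
\[
|r(u,v)|\lesssim\eps\sqrt\delta\,\bg_\delta(v-u),\qquad \int r(u,v)\,dv=0 .
\]
\end{lemma}

\begin{proof}
Write $v=u+\sqrt\delta z$, evaluate all coefficients at $u$, and put $b=-\sqrt\delta\,\nabla\phi\cdot z-\frac\delta2|\nabla\phi|^2$. Averaging the Gaussian density of one step over the batch gives
\[
\wt q_1(u,v)=g_\delta(v-u)\,e^b\,\E e^{S},\qquad S=-\sqrt\delta\,\zeta\cdot z-\delta\,\zeta\cdot\nabla\phi-\tfrac\delta2|\zeta|^2 .
\]
By \eqref{eq:scaled} and $|\zeta|\le2$,
\[
\E S=-\tfrac\delta2\operatorname{tr}\Sigma,\quad \E S^2=\delta\,\Sigma:z\otimes z+O\big(\eps\sqrt\delta(1+|z|)\big),\quad \E|S|^3e^{|S|}\le C\eps\sqrt\delta\,e^{C|z|}.
\]
Hence $\E e^S=1+\frac\delta2\Sigma:(z\otimes z-I)+O(\eps\sqrt\delta\,e^{C|z|})$.

By \eqref{eq:FK}, $q_\delta(u,v)=g_\delta(v-u)\,e^b\,\E e^{\bar S}$, where
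\[
\bar S=-\big[\phi(v)-\phi(u)-\nabla\phi\cdot(v-u)\big]+\tfrac\delta2\Delta\phi-\int_0^\delta\big(G(B_s)-G(u)\big)ds .
\]
We have $|\bar S|\le C(1+|z|)$. Also $|B_s-u|\le\sqrt\delta(|z|+B^*)$, where $B^*$ is the maximal modulus of a standard bridge. Taylor's formula and \eqref{eq:Abound} give
\[
\bar S=-\tfrac\delta2\nabla^2\phi:(z\otimes z-I)+O\big(\eps\sqrt\delta(1+|z|^3+B^*)\big).
\]
Since $\eps^2\le C\eps\sqrt\delta$, it follows that $\E e^{\bar S}=1-\frac\delta2\nabla^2\phi:(z\otimes z-I)+O(\eps\sqrt\delta\,e^{C|z|})$.

Subtract the two expansions, and use $e^b=1+O(\sqrt\delta\,e^{C|z|})$ and $\delta\nabla^2g_\delta=(z\otimes z-I)g_\delta$. This bounds $r$. Its integral vanishes because $\wt q_1$ and $q_\delta$ have mass one and $\int\nabla^2g_\delta=0$.
\end{proof}

We state the result for $m$ steps in the original units, in which
\begin{gather}
A(x)=\frac\tau2\nabla^2\Phi(x)+\frac{\tau}{4D}\operatorname{cov}\big(\nabla\Phi_\xi(x)\big).
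\end{gather}

\begin{theorem}\label{thm:proposal}
Let $\theta\le\theta_0$. For all $x,y\in\R^d$ and all positions of the other particles, with $Z=(y-x)/\sqrt{2DT}$,
\begin{gather}\label{eq:expansion}
\Big|\frac{\wt q(x,y)}{q(x,y)}-1-\frac{A(x)+A(y)}2:(Z\otimes Z-I)\Big|\le C\eps\sqrt\theta\,e^{|Z|^2/8}.
\end{gather}
Consequently, with $|\cdot|_F$ the Frobenius norm,
\begin{gather}\label{eq:W2}
\Big|\chi^2\big(\wt Q(x,\cdot)|Q(x,\cdot)\big)^{1/2}-\sqrt2\,|A(x)|_F\Big|\le C\eps\sqrt\theta,\qquad
W_2\big(Q(x,\cdot),\wt Q(x,\cdot)\big)\le C\eps\sqrt{DT}.
\end{gather}
\end{theorem}

\begin{proof}
Fix $y$. For $1\le j\le m$, define the approximation
\[
F_j(u)=q_{t_j}(u,y)+t_j\,A(y):\nabla^2g_{t_j}(y-u),
\]
and the defects $R_1=\wt q_1(\cdot,y)-F_1$ and $R_{j+1}=\wt q_1F_j-F_{j+1}$. By telescoping,
\begin{gather}\label{eq:tele}
\wt q_m(x,y)-F_m(x)=\sum_{j=1}^m(\wt q_{m-j}R_j)(x).
\end{gather}
We claim that
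\begin{gather}\label{eq:Rj}
|R_j(u)|\lesssim\eps\delta\,t_j^{-1/2}\,\bg_{t_j}(y-u).
\end{gather}
For $j=1$ this follows from Lemma \ref{lem:one} and $|A(u)-A(y)|\le C\eps|u-y|$.

For the later defects, note that $\wt q_1$ maps the function $g_{t_j}(y-\cdot)$ to $u\mapsto\E g_{t_{j+1}}(y-u+\delta\nabla\phi_\xi(u))$, and acts in the same way on its derivatives. Together with Lemma \ref{lem:one}, this gives $R_{j+1}=I_1+I_2+I_3+I_4$, where
\begin{align*}
I_1&=\delta\,(A(u)-A(y)):\nabla^2g_{t_{j+1}}(y-u),\\
I_2&=\delta A(u):\int g_\delta(v-u)\,\nabla_v^2\big[q_{t_j}(v,y)-g_{t_j}(y-v)\big]dv,\\
I_3&=\int r(u,v)\big[q_{t_j}(v,y)-q_{t_j}(u,y)\big]dv,\\
I_4&=t_jA(y):\E\big[\nabla^2g_{t_{j+1}}(y-u+\delta\nabla\phi_\xi(u))-\nabla^2g_{t_{j+1}}(y-u)\big].
\end{align*}
Recall that $t_j\le t_{j+1}\le2t_j$. The bound \eqref{eq:Rj} holds for $I_1$ because $|\nabla A|\le C\eps$, and for $I_2$ by Lemma \ref{lem:gauss}. It holds for $I_4$ because the shift is at most $\delta$ and $|\nabla^3g_t|\lesssim t^{-3/2}\bg_t$. In $I_3$ we integrate $\nabla q_{t_j}$ along the segment from $u$ to $v$ and obtain
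\[
|I_3|\lesssim\eps\delta\,t_j^{-1/2}\int_0^1\bg_{t_j+s^2\delta}(y-u)\,ds\lesssim\eps\delta\,t_{j+1}^{-1/2}\,\bg_{t_{j+1}}(y-u).
\]
This proves \eqref{eq:Rj}.

Since $\sum_{j\le m}\delta t_j^{-1/2}\le2\sqrt\theta$, formula \eqref{eq:tele} and Lemma \ref{lem:gauss} yield
\[
\big|\wt q_m(x,y)-q_\theta(x,y)-A(y):(Z\otimes Z-I)\,g_\theta(y-x)\big|\lesssim\eps\sqrt\theta\,\bg_\theta(y-x).
\]
By \eqref{eq:FK},
\begin{gather}\label{eq:qg}
\big|\log\big(q_\theta(x,y)/g_\theta(y-x)\big)\big|\le C\sqrt\theta\,(1+|Z|).
\end{gather}
Take $c=5/4$, so that $g_{c\theta}/g_\theta\le e^{|Z|^2/10}$, and divide by $q_\theta$. As $|A(x)-A(y)|\le C\eps\sqrt\theta|Z|$, we get \eqref{eq:expansion}, and also the same inequality with $A(x)$ in place of the average.

For a standard Gaussian $Z$ one has $\E(A:(Z\otimes Z-I))^2=2|A|_F^2$. With \eqref{eq:qg}, this gives the first part of \eqref{eq:W2}. In particular $\cH(\wt Q|Q)\le\chi^2(\wt Q|Q)\le C\eps^2$. Finally, since $\nabla^2\Phi\ge-M_2$, the local logarithmic Sobolev inequality \cite[Theorem 5.5.2]{BGL} and the Otto--Villani theorem \cite{OV} give, in the original units,
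\[
W_2^2(\nu,Q(x,\cdot))\le4DTe^{2M_2T}\,\cH(\nu|Q(x,\cdot))\quad\text{for every probability measure }\nu .
\]
As $M_2T\le\theta_0$, the second part follows.
\end{proof}

\begin{remark}
For fixed $D$, the batch term $\sqrt{T\tau/(p-1)}$ of \eqref{eq:LXZ} has become $\tau\sqrt T/(p-1)$. First order in $W_2$ is in line with \cite{LW,PW2}. What we use below is the finer statement \eqref{eq:expansion}.
\end{remark}

\subsection{The complete algorithm and some comments}

Let $\ell=\log(e+1/\theta)$. We split $\eta$ into a bounded reversible part and a smaller remainder.

\begin{lemma}\label{lem:split}
There are $\eps_0,C>0$ such that, if $\eps\le\eps_0$, then $\eta=\eta_s+\eta_r$ with
\[
\eta_s(\omega')=\eta_s(\omega),\qquad |\eta_s|\le\kappa\le\tfrac14,\qquad |\eta_s|\le1+\eta_r,\qquad \sup_{\X,i}\int\eta_r^2\,q(x,x+z)\,dz\le\gamma^2,
\]
where $\kappa=C\eps\ell$ and $\gamma^2=C\eps^2\theta$.
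\end{lemma}

\begin{proof}
Take $\eta_s=\frac12(A(x)+A(y)):(Z\otimes Z-I)\,\mathbf 1_{\{|Z|^2\le4\ell\}}$. It is invariant under reversal, because the other particles do not move. It is bounded by $C\eps\ell\le C\eps\log(e+1/\eps)$, which is at most $1/4$ for small $\eps_0$.

Note that $1\le\sqrt\theta\,e^{\ell/2}\le C$. If $|Z|^2\le4\ell$, then \eqref{eq:expansion} gives $|\eta_r|\le C\eps\le1/2$, so $1+\eta_r\ge|\eta_s|$. If $|Z|^2>4\ell$, then $1+\eta_r=1+\eta\ge0=\eta_s$, and $1\le\sqrt\theta\,e^{|Z|^2/8}$. In both cases
\[
|\eta_r|\le C\eps\sqrt\theta\,(1+|Z|^2)\,e^{|Z|^2/8}.
\]
The integral bound now follows from \eqref{eq:qg}.
\end{proof}

We let moves occur at the jump times of a Poisson process of rate one. This changes neither the sequence of configurations nor the invariant measures. For an initial law $\mu$, the laws after $t$ moves on average are
\[
\mu_t=\mu\,e^{t(P-I)},\qquad \wt\mu_t=\mu\,e^{t(\wt P-I)}=f_t\,\pi .
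\]

\begin{theorem}\label{thm:chain}
There are $\eps_0,C>0$, depending only on $d$ and $\theta_0$, with the following property. Suppose that $\theta\le\theta_0$, $\eps\le\eps_0$ and $\cH(\mu|\pi)<\infty$. Then for every $N$, every $U_2$ and every $t\ge0$,
\begin{gather}
\cH(\wt\mu_t|\mu_t)\le C\eps^2\big(\ell^2\,\cH(\mu|\pi)+\theta t\big),\label{eq:main}\\
\cH(\wt\mu_t|\pi)+\int_0^t\cE(\sqrt{f_s})\,ds\le\cH(\mu|\pi)+C\eps^2\theta t .\label{eq:diss}
\end{gather}
If in addition $\gap\ge C\eps^2\theta$, then
\begin{gather}\label{eq:chi}
\chi^2(\wt\mu_t|\pi)\le e^{-t\,\gap/2}\chi^2(\mu|\pi)+\frac{C\eps^2\theta}{\gap},
\end{gather}
and every invariant probability measure $\wt\pi\ll\pi$ of RBMC satisfies $\chi^2(\wt\pi|\pi)\le C\eps^2\theta/\gap$.
\end{theorem}

\begin{proof}
First suppose that $f_0$ and $1/f_0$ are bounded. By Lemma \ref{lem:db} and Theorem \ref{thm:proposal}, the adjoints of $P$ and $\wt P$ with respect to $\pi$ are bounded on $L^\infty(\pi)$. So the densities of $\mu_t$ and $\wt\mu_t$ are smooth curves in $L^\infty(\pi)$, bounded below by $e^{-t}f_0$. This justifies the differentiations below.

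\emph{A quadratic inequality.} Let $F$ be bounded. The measure $(1+\eta_s)J$ is invariant under reversal, and $\acc\le1$. By Lemma \ref{lem:split} and the Cauchy--Schwarz inequality,
\begin{align}
\int F(F'-F)(1+\eta)\,dJ&=-\frac12\int(F'-F)^2(1+\eta_s)\,dJ+\int F(F'-F)\,\eta_r\,dJ\notag\\
&\le-\tfrac34\cE(F)+\gamma\|F\|_{L^2(\pi)}\sqrt{2\cE(F)}\notag\\
&\le-\tfrac12\cE(F)+2\gamma^2\|F\|_{L^2(\pi)}^2 .\label{eq:key}
\end{align}

\emph{Proof of \eqref{eq:diss}.} Write $f=f_t$. We use \eqref{eq:gen}, the inequality $\log a\le2(\sqrt a-1)$, and \eqref{eq:key} with $F=\sqrt f$:
\[
\frac d{dt}\cH(\wt\mu_t|\pi)=\int f\log\frac{f'}f\,(1+\eta)\,dJ\le2\int\sqrt f\big(\sqrt{f'}-\sqrt f\big)(1+\eta)\,dJ\le-\cE(\sqrt f)+4\gamma^2 .
\]

\emph{Proof of \eqref{eq:main}.} Let $\psi=\log(d\wt\mu_t/d\mu_t)$ and $\vartheta=\psi'-\psi$. By \eqref{eq:gen},
\[
\frac d{dt}\cH(\wt\mu_t|\mu_t)=\int(\wt P-I)\psi\,d\wt\mu_t-\int(P-I)e^\psi\,d\mu_t
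=\int f\big[(1+\eta)\vartheta-(e^\vartheta-1)\big]dJ .
\]
Since $\vartheta$ changes sign under reversal, $\int\eta_s\min\{f,f'\}\,\vartheta\,dJ=0$. Subtracting this integral replaces $\eta$ by
\[
a=\eta_r+\eta_s\,(1-f'/f)_+ ,
\]
and $a\ge-1$ by Lemma \ref{lem:split}. Maximizing over $\vartheta$ gives
\[
(1+a)\vartheta-(e^\vartheta-1)\le(1+a)\log(1+a)-a\le a^2 .
\]
Moreover $f(1-f'/f)_+^2\le4(\sqrt f-\sqrt{f'})_+^2$. Therefore
\[
\frac d{dt}\cH(\wt\mu_t|\mu_t)\le\int fa^2\,dJ\le2\gamma^2+8\kappa^2\cE(\sqrt f).
\]
Integrating and using \eqref{eq:diss} and $\kappa\le1/4$, we obtain \eqref{eq:main}.

\emph{Proof of \eqref{eq:chi}.} Let $y(t)=\chi^2(\wt\mu_t|\pi)=\|f_t\|_{L^2(\pi)}^2-1$. By \eqref{eq:key} with $F=f_t$,
\[
\dot y\le-\cE(f_t)+4\gamma^2(1+y)\le-(\gap-4\gamma^2)\,y+4\gamma^2 .
\]
If $\gap\ge8\gamma^2$, this gives $y(t)\le e^{-t\,\gap/2}y(0)+8\gamma^2/\gap$.

\emph{General initial laws.} Approximate $f_0$ by the normalized densities proportional to $\min\{f_0,n\}+1/n$. Their entropies converge, and so do their $L^2$ norms when $f_0\in L^2(\pi)$. Markov kernels contract total variation. For this norm $\cH$ and $\chi^2$ are jointly lower semicontinuous, and $f\mapsto\cE(\sqrt f)$ is bounded and continuous. The three inequalities therefore pass to the limit.

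Finally, let $\wt\pi\ll\pi$ be invariant, and choose laws $\mu^n\to\wt\pi$ with bounded densities. Then $\sup_t\|\wt\mu^n_t-\wt\pi\|_1\to0$. Apply \eqref{eq:chi} at times so large that its first term is below $1/n$, and use lower semicontinuity.
\end{proof}

We add some comments.
\begin{enumerate}
\item After $t=Ns/T$ moves, each particle has received Langevin time $s$ on average. For fixed $D$ and $M_j$, and $\cH(\mu|\pi)=O(N)$, estimate \eqref{eq:main} reads $N^{-1}\cH(\wt\mu_t|\mu_t)=O(\tau^2(\ell^2+s))$. Adding up the one-move errors \eqref{eq:W2} by the chain rule would give only $O(\tau s/m)$.
\item The rejection step is used only through Lemma \ref{lem:db} and $\acc\le1$. This is why Lennard-Jones, Coulomb and hard-core singularities all have the same constants.
\item Controlling an error by the entropy dissipation, as in the passage from \eqref{eq:diss} to \eqref{eq:main}, follows \cite{MFWB,LW}. The separation of a probability flux into symmetric and antisymmetric parts is familiar from nonequilibrium statistical mechanics \cite{MN}.
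\end{enumerate}

\section{The Coulomb gas}\label{sec:coulomb}

Let $\Omega=\T^d$ with $d\in\{2,3\}$, and let $U$ be the periodic Coulomb kernel, defined by $-\Delta U=\delta_0-1$ and $\int U=0$. It is smooth away from $0$. Near $0$ it differs by a smooth function from $-c_2\log|x|$ or $c_3/|x|$, with $c_d>0$. Let $U_1\in C^3(\T^d)$ be any even function and $U_2=U-U_1$. Fix $D>0$ and $M\ge\max_jM_j$, and let $T\le1$. In this section, \emph{constants depend only on $d$, $D$ and $M$}, unless stated otherwise.

Put $K=(U-\min U)/D$. This kernel is nonnegative, positive semidefinite, and belongs to $L^2(\T^d)$. For a probability measure $\nu$, let $\Gamma[\nu]$ be the probability density proportional to $\exp(-\lambda V/D-K*\nu)$. Jensen's inequality bounds its normalizing constant from below, and $e^{-s}$ is $1$-Lipschitz on $[0,\infty)$. Hence
\begin{gather}\label{eq:Gamma}
c\,e^{-K*\nu}\le\Gamma[\nu]\le Ce^{-K*\nu}\le C,\qquad \|\Gamma[\nu]-\Gamma[\nu']\|_2\le C\|K*(\nu-\nu')\|_2 .
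\end{gather}
Under $\pi$, the law of $x_i$ given the other particles is $\pi_i=\Gamma[\nu_i]$, where $\nu_i=\frac1{N-1}\sum_{j\ne i}\delta_{x_j}$. Let $E_i$ be the corresponding conditional expectation, and $\Pi_i=I-E_i$.

We shall use the following observation twice.

\begin{remark}\label{rem:doeblin}
Suppose that a chain updates a uniformly chosen particle $i$ with a law that dominates $c'e^{-K*\nu_i(y)}dy$, for some $c'>0$. By Jensen's inequality, any two such laws have common mass at least $c''=c'e^{-2\int K}$. By updating the particles $1,\dots,N$ in turn, two copies of the chain can be made to meet in $N$ moves with probability at least $(c''/N)^N$. The chain is thus uniformly geometrically ergodic.
\end{remark}

\subsection{One particle in the field of the others}

Poincar\'e inequalities for Coulomb \emph{diffusions} are studied in \cite{BM,GLNW,Ros}. We need one for Metropolis jumps, uniformly in the jump length. Its proof combines the Lyapunov method of \cite{BBCG} with a path argument in the spirit of \cite{DLM}.

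\begin{lemma}\label{lem:onepart}
Let $\nu$ be a probability measure with finite support, $u=K*\nu$ and $0<h\le1$. For bounded $F$ on $\T^d$,
\[
\inf_{c\in\R}\int(F-c)^2e^{-u}dx\le Ch^{-2}\cE_h(F),
\]
where
\[
\cE_h(F)=\int_{\T^d}\int_{\R^d}\big(F(x+z)-F(x)\big)^2e^{-\max\{u(x),u(x+z)\}}g_{h^2}(z)\,dz\,dx .
\]
\end{lemma}

\begin{proof}
\emph{A Lyapunov function.} The function $U*U$ is Lipschitz. For $d=2$ this holds because $\nabla U\in L^{3/2}$ and $U\in L^3$. For $d=3$, the equation $-\Delta(U*U)=U$ shows that $U*U$ is smooth away from $0$ and that $U*U+c_3|x|/2$ is smooth near $0$. Hence $\varphi=U*u$ satisfies $|\nabla\varphi|\le C$ and $-\Delta\varphi=u-\int K$. Let
\[
\Lambda=1+u+\varphi-\min\varphi,\qquad\text{so that}\qquad 1+u\le\Lambda\le C+u .
\]

Fix $x$ outside the support of $\nu$. Since $\Delta u\le1/D$, the function $s\mapsto g_s*u(x)-s/(2D)$ is nonincreasing. Thus the number $b=u(x)-g_{h^2}*u(x)+h^2/(2D)$ is nonnegative, and $g_s*u(x)\ge u(x)-b$ for $s\le h^2$. It follows that
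\[
g_{h^2}*\Lambda(x)-\Lambda(x)=\frac{h^2}{2D}-b+\frac12\int_0^{h^2}\Big(\int K-g_s*u(x)\Big)ds\le h^2\Big(C-\frac{u(x)}2\Big).
\]
Let $\rho=1-e^{-(u(y)-u(x))_+}$ be the rejection probability of a jump to $y$, and define
\[
L\Lambda(x)=\int(1-\rho)\big(\Lambda(y)-\Lambda(x)\big)g_{h^2}(y-x)\,dy .
\]
Since $\rho\,(u(y)-u(x))\ge\rho^2$, we have
\[
-\rho\,\big(\Lambda(y)-\Lambda(x)\big)\le-\rho^2+\rho\,|\varphi(y)-\varphi(x)|\le C|y-x|^2 .
\]
Therefore $L\Lambda\le h^2(C-u/2)$. For a large constant $a_0$, this gives $-L\Lambda/\Lambda\ge h^2(\frac14-C\mathbf 1_{\{u\le a_0\}})$.

The operator $L$ is symmetric with respect to $e^{-u}dx$, and
\[
\big(\Lambda(y)-\Lambda(x)\big)\Big(\frac{F(y)^2}{\Lambda(y)}-\frac{F(x)^2}{\Lambda(x)}\Big)\le\big(F(y)-F(x)\big)^2 .
\]
So $\int(-L\Lambda/\Lambda)F^2e^{-u}dx\le\frac12\cE_h(F)$, where the integrals converge because $\Lambda\in L^1$. We conclude that
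\begin{gather}\label{eq:lyap}
\int F^2e^{-u}dx\le2h^{-2}\cE_h(F)+C\int_{\{u\le a_0\}}F^2dx .
\end{gather}

\emph{Straight paths.} Let $\mathcal C=[-\frac12,\frac12)^d$. We claim that
\begin{gather}\label{eq:ray}
\int_{\mathcal C}\sup_{0\le s\le1}u(x+sz)\,dz\le C(1+u(x)).
\end{gather}
It suffices to treat $u=K$ and $x\in\mathcal C$. Let $k_2(r)=1+\log_+(1/r)$ and $k_3(r)=1+1/r$. Then $1+K$ is comparable to $k_d(\operatorname{dist}(\cdot,\mathbb Z^d))$, and $k_d(rr')\le k_d(r)k_d(r')$. Only the lattice points $n\in\{-1,0,1\}^d$ matter. The distance from $n$ to the segment is at least $|x|\sin\alpha$, where $\alpha$ is the angle between $z$ and $n-x$. The function $k_d(\sin\alpha)$ is integrable on the unit sphere, and the direction of $z$ has a bounded density. This proves \eqref{eq:ray}.

Call $(x,z)$ good if $u\le a_1$ on the segment from $x$ to $x+z$. By \eqref{eq:ray} we can fix $a_1$ so that, whenever $u(x)\le a_0$, the good $z\in\mathcal C$ have measure at least $3/4$. Subtract from $F$ a median with respect to Lebesgue measure. Then $F(x)F(x+z)\le0$ for a set of $z\in\mathcal C$ of measure at least $1/2$, and for such $z$ we have $|F(x)|\le|F(x+z)-F(x)|$. Cut each good segment into $n=\lceil1/h\rceil$ equal pieces. The Cauchy--Schwarz inequality and translation invariance give
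\begin{align*}
\int_{\{u\le a_0\}}F^2dx&\le4\iint_{\rm good}\big(F(x+z)-F(x)\big)^2dz\,dx\\
&\le4n^2e^{a_1}\int_{\T^d}\int_{\mathcal C}\big(F(x+z/n)-F(x)\big)^2e^{-\max\{u(x),u(x+z/n)\}}dz\,dx .
\end{align*}
The density of $z/n$ is at most $Cg_{h^2}$, so the right side is at most $Ch^{-2}\cE_h(F)$. With \eqref{eq:lyap}, the lemma follows.
\end{proof}

\subsection{The bias of the marginals}

The next lemma is a spectral gap for the heat-bath dynamics, and we do not claim it as new. A uniform gap for a replacement process of periodic gases, based on positivity, is announced in \cite{Ros}; related arguments appear in \cite{BCDP,Wang}. A proof is included in Appendix \ref{app:gap}.

\begin{lemma}\label{lem:gap}
For all $N\ge2$ and $F\in L^2(\pi)$, one has $\Var_\pi F\le C\sum_i\|\Pi_iF\|_{L^2(\pi)}^2$.
\end{lemma}

Applied directly to a $k$-particle marginal, this inequality would give a factor $\sqrt N$. The following lemma replaces that factor by $\sqrt k$. Its first step adapts the derivation of mean field equations in \cite{Cha}. We write $\mu^{(k)}$ for the law of $(x_1,\dots,x_k)$ under $\mu$.

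\begin{lemma}\label{lem:marg}
Let $\mu=f\pi$ be an exchangeable probability measure, and $\cD=\|\Pi_1\sqrt f\|_{L^2(\pi)}^2$. Then
\[
\|\mu^{(k)}-\pi^{(k)}\|_1\le C\sqrt{k\cD},\qquad 1\le k\le N .
\]
\end{lemma}

\begin{proof}
Let $d_H^2(\alpha,\alpha')=\int(\sqrt{d\alpha}-\sqrt{d\alpha'})^2$ be the squared Hellinger distance. For probability measures $\alpha=R\alpha'$ we use the elementary inequalities
\begin{gather}
\Var_{\alpha'}\sqrt R\le d_H^2(\alpha,\alpha')\le2\Var_{\alpha'}\sqrt R,\label{eq:hell1}\\
|\E_\alpha F-\E_{\alpha'}F|\le d_H(\alpha,\alpha')\big(\|F\|_{L^2(\alpha)}+\|F\|_{L^2(\alpha')}\big).\label{eq:hell2}
\end{gather}

\emph{The mean field equation holds approximately.} Consider the $L^2(\T^d)$-valued functions
\[
S_i=K*(\nu_i-\pi_i),\qquad \Xi_i=K*(\delta_{x_i}-\pi_i).
\]
Their norms are bounded by $C$. Also $S_i$ does not depend on $x_i$, $E_i\Xi_i=0$, and $\sum_iS_i=\sum_i\Xi_i$. By \eqref{eq:Gamma}, $\|S_i-S_j\|_2\le C/N$. Hence, by exchangeability,
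\[
\sigma^2:=\E_\mu\|S_1\|_2^2\le\E_\mu\langle\Xi_1,S_1\rangle+C/N .
\]
As $E_1\langle\Xi_1,S_1\rangle=0$, we may replace $f$ in the last expectation by
\[
f-(E_1\sqrt f)^2=(\Pi_1\sqrt f)(\sqrt f+E_1\sqrt f).
\]
The Cauchy--Schwarz inequality and $(E_1\sqrt f)^2\le E_1f$ bound the result by $C\sqrt\cD\,\sigma$. Therefore $\sigma^2\le C\cD_N$, where $\cD_N=\cD+1/N$.

\emph{The conditional laws are nearly deterministic.} Convolution with $K$ is compact on $L^2$. By \eqref{eq:Gamma} and Schauder's theorem, there is a density $\rho_*=\Gamma[\rho_*]$. Since $K$ is positive semidefinite,
\[
\int(\pi_i-\rho_*)\log\frac{\pi_i}{\rho_*}\,dx=-\big\langle\pi_i-\rho_*,\,S_i+K*(\pi_i-\rho_*)\big\rangle\le\|\pi_i-\rho_*\|_2\|S_i\|_2 .
\]
The left side dominates $d_H^2(\pi_i,\rho_*)$. It also dominates $c\|\pi_i-\rho_*\|_2^2$, because both densities are bounded. So $d_H(\pi_i,\rho_*)\le C\|S_i\|_2$.

Let $\mu_i$ be the law of $x_i$ given the other particles under $\mu$. By \eqref{eq:hell1}, $\E_\mu d_H^2(\mu_i,\pi_i)\le2\cD$, and hence $\E_\mu d_H^2(\mu_i,\rho_*)\le C\cD_N$.

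Now let $B$ be a set of $k$ indices, and let $\mu_B$ be the law of $\X_B$ given the remaining particles. Apply the Efron--Stein inequality for $\rho_*^{\otimes k}$ to the square root of the density of $\mu_B$. Using both parts of \eqref{eq:hell1}, we get
\begin{gather}\label{eq:block}
\E_\mu d_H^2(\mu_B,\rho_*^{\otimes k})\le2\sum_{i\in B}\E_\mu d_H^2(\mu_i,\rho_*)\le Ck\cD_N .
\end{gather}

\emph{Averaging over blocks.} Let $\varphi$ be a function of $k$ particles with $|\varphi|\le1$. Take $n=\lfloor N/k\rfloor\ge N/(2k)$ disjoint blocks $B_1,\dots,B_n$ of size $k$, and put
\[
F=\frac1n\sum_{l=1}^n\varphi(\X_{B_l})-\int\varphi\,d\rho_*^{\otimes k}.
\]
Subtract from each $\varphi(\X_{B_l})$ its conditional $\mu$-expectation given the earlier blocks. The differences are orthogonal, so their average has $L^2(\mu)$ norm at most $n^{-1/2}$. By \eqref{eq:hell2}, \eqref{eq:block} and Jensen's inequality, each conditional expectation is within $C\sqrt{k\cD_N}$ of $\int\varphi\,d\rho_*^{\otimes k}$ in $L^2(\mu)$. Thus $\|F\|_{L^2(\mu)}^2\le Ck\cD_N$. The case $f=1$ gives $\|F\|_{L^2(\pi)}^2\le Ck/N$.

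By Lemma \ref{lem:gap} and \eqref{eq:hell1}, $d_H^2(\mu,\pi)\le C\min\{1,N\cD\}$. Exchangeability and \eqref{eq:hell2} now give
\[
\Big|\int\varphi\,d(\mu^{(k)}-\pi^{(k)})\Big|^2=|\E_\mu F-\E_\pi F|^2\le Ck\min\{1,N\cD\}\Big(\cD+\frac1N\Big)\le2Ck\cD .\qedhere
\]
\end{proof}

The following theorem concerns the algorithm as it is run, with no Poisson clock.

\begin{theorem}\label{thm:coulomb}
For every $D>0$ and $M$ there are $\tau_0,C>0$ such that the following holds for all $N\ge p\ge2$, $\tau\le\tau_0$ and $T=m\tau\le1$. RBMC has a unique invariant probability measure $\wt\pi$, and
\begin{gather}\label{eq:bias}
\|\wt\pi^{(k)}-\pi^{(k)}\|_1\le C\sqrt k\,\tau,\qquad 1\le k\le N .
\end{gather}
For every exchangeable initial law $\mu$, the average $\bar\mu_n=\frac1n\sum_{l=0}^{n-1}\mu\wt P^{\,l}$ satisfies
\begin{gather}\label{eq:average}
\|\bar\mu_n^{(k)}-\pi^{(k)}\|_1\le C\sqrt k\,\Big(\tau+\sqrt{\frac{1+\cH(\mu|\pi)}{nT}}\Big).
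\end{gather}
\end{theorem}

\begin{proof}
Let $u=K*\nu_i$ and $h^2=\min\{2DT,1\}$. On the torus, $\Phi$ and $u-u_2$ have bounded oscillation. By \eqref{eq:FK}, this gives
\begin{gather}\label{eq:lower}
q(x,y)\ge c\,g_{h^2}(y-x),\qquad \acc(x,y)\ge c\min\{1,e^{u(x)-u(y)}\}.
\end{gather}
With \eqref{eq:Gamma} and Lemma \ref{lem:onepart}, we obtain
\begin{gather}\label{eq:compare}
\cE(F)\ge\frac{cT}N\sum_{i=1}^N\|\Pi_iF\|_{L^2(\pi)}^2,
\end{gather}
first for bounded $F$ and then, by continuity, for all $F\in L^2(\pi)$.

We have $\theta\le CT$ and $\eps\le C\tau$, so Theorem \ref{thm:chain} applies for small $\tau_0$. We may assume $\cH(\mu|\pi)<\infty$. The measure $\hat\mu=\frac1n\int_0^n\wt\mu_s\,ds=\hat f\pi$ is exchangeable. The map $f\mapsto\cE(\sqrt f)$ is convex, so \eqref{eq:compare} and \eqref{eq:diss} give
\[
\big\|\Pi_1\hat f^{1/2}\big\|_{L^2(\pi)}^2\le\frac C{nT}\int_0^n\cE(\sqrt{f_s})\,ds\le C\Big(\frac{\cH(\mu|\pi)}{nT}+\tau^2\Big).
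\]
By Lemma \ref{lem:marg}, estimate \eqref{eq:average} holds for $\hat\mu$.

Let $\mathsf n$ be a Poisson variable with mean $n$. Then $\hat\mu=\frac1n\sum_{l\ge0}\mathbb P(\mathsf n>l)\,\mu\wt P^{\,l}$, and hence
\[
\|\hat\mu-\bar\mu_n\|_1\le\frac1n\,\E|\mathsf n-n|\le n^{-1/2}.
\]
This proves \eqref{eq:average}.

The last Euler step makes the projected proposal density at least some $c_\tau>0$, and $\acc(x,y)\ge ce^{-u(y)}$ by \eqref{eq:lower}. By Remark \ref{rem:doeblin}, $\wt\pi$ exists and is unique, and $\bar\mu_n\to\wt\pi$ in total variation. Taking $\mu=\pi$ and $n\to\infty$ in \eqref{eq:average} gives \eqref{eq:bias}.
\end{proof}

\begin{remark}
Independent uniform initial positions have $\cH(\mu|\pi)\le CN$, because $K\ge0$ is integrable. So $O(N/(T\tau^2))$ moves give accuracy $O(\tau)$ for any fixed marginal, a number linear in $N$. This counts moves only. The cost of Step 3 depends on the number of particles within the range of $U_2$.
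\end{remark}

\subsection{Optimality of the order}

\begin{proposition}\label{prop:sharp}
Let $d=3$, $\lambda=1$, $m=1$ and $U_1=0$, and let $V$ be smooth and nonconstant. For fixed $N\ge2$ and $D>0$,
\[
\liminf_{\tau\to0}\ \tau^{-1}\|\wt\pi-\pi\|_1>0 .
\]
\end{proposition}

\begin{proof}
Let $\mathcal O$ be the set of configurations with distinct particles, and let $F\in C_c^\infty(\mathcal O)$. Here constants may also depend on $N$, $V$ and $F$. The energy is Lipschitz near the support of $F$, so $(1-\acc)|F'-F|\le C|z|^2$ for every move. Taylor's formula then gives $\|(\wt P-I)F\|_\infty\le C\tau$. Since $\wt\pi$ is invariant,
\begin{gather}\label{eq:test}
\Big|\int(\wt P-I)F\,d\pi\Big|\le C\tau\,\|\wt\pi-\pi\|_1 .
\end{gather}

Define $s$ by $e^{-s}=(1+\eta(\omega'))/(1+\eta(\omega))$. By Lemma \ref{lem:db},
\[
\int(\wt P-I)F\,d\pi=\frac12\int(F'-F)(1-e^{-s})(1+\eta)\,dJ .
\]
Here $\wt q$ is Gaussian and $e^{-V(x)/D}q(x,y)$ is symmetric, so
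\begin{align*}
Ds&=V(y)-V(x)-\tfrac12z\cdot\big(\nabla V(x)+\nabla V(y)\big)+\tfrac\tau4\big(|\nabla V(y)|^2-|\nabla V(x)|^2\big)\\
&=-\tfrac1{12}\nabla^3V(x)[z,z,z]+\tfrac\tau4\,z\cdot\nabla|\nabla V|^2(x)+O(|z|^4+\tau|z|^2).
\end{align*}
In particular $|1-e^{-s}|\le C(|z|^3+\tau|z|)e^{C|z|}$. Substitute $z=-\tau\nabla V(x)+\sqrt{2D\tau}\,Z$ with $Z$ standard Gaussian, and note that $\acc\to1$ on $\mathcal O$. Dominated convergence gives
\begin{gather}\label{eq:limit}
\lim_{\tau\to0}\frac1{\tau^2}\int(\wt P-I)F\,d\pi=\frac1{4N}\sum_i\int\nabla R(x_i)\cdot\nabla_{x_i}F\,d\pi,\qquad R=|\nabla V|^2-2D\Delta V .
\end{gather}

By \eqref{eq:test}, it suffices to find $F$ for which this limit is nonzero. If there is none, then
\[
\sum_i\big[\Delta R(x_i)+\nabla R(x_i)\cdot\nabla_{x_i}\log\pi\big]=0\quad\text{on }\mathcal O .
\]
Take $x_1=x_2+rv$ with $|v|=1$, and let $r\to0$ with the other particles fixed. The left side equals
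\[
\frac{c_3\,\nabla^2R(x_2)[v,v]}{D(N-1)\,r}+O(1).
\]
Hence $\nabla^2R=0$, and $R$ is constant. But $R\le0$ at a minimum of $V$, whereas $\int R=\int|\nabla V|^2>0$. This is a contradiction.
\end{proof}

\section{Conclusions}\label{sec:conc}

To leading order, random batches and time discretization perturb the proposal of the splitting method in a reversible way. This property survives the Metropolis test, whatever the singular kernel, and it gives first-order error estimates for the complete RBMC algorithm. For the periodic mean field Coulomb gas, the bias of each fixed marginal is $O(\tau)$ at every temperature, uniformly in $N$.

Two questions remain open. One is to obtain estimates uniform in $N$ in the molecular regime, with a step size independent of $N$. The other is to bound the stationary bias for Lennard-Jones and hard-core kernels without reference to the spectral gap in \eqref{eq:chi}.

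\appendix

\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

Fix $c>1$ and $y$, and let $\rho_j(u)=\E g_{t_j}(y-u+\delta\nabla\phi_\xi(u))-g_{t_j}(y-u)$. By telescoping,
\[
\wt q_k(u,y)=g_{t_k}(y-u)+\sum_{j=1}^k(\wt q_{k-j}\rho_j)(u).
\]
Choose $C_1\ge1$ such that $g_t\le C_1g_{ct}$ and $|\rho_j(u)|\le C_1\delta t_j^{-1/2}g_{ct_j}(y-u)$. Let $a_0=1$ and $a_k=\sup_{u,y}\wt q_k(u,y)/g_{ct_k}(y-u)$. Then
\[
a_k\le C_1+C_1\sum_{j=1}^k\delta\,t_j^{-1/2}a_{k-j}.
\]
For $b>0$ we have $\sum_{j\ge1}\delta t_j^{-1/2}e^{-bt_j}\le2/\sqrt b$. With $b=16C_1^2$, induction gives $a_k\le2C_1e^{bt_k}$. This is the first bound.

For the second, let $k_t(u,y)=e^{\phi(y)-\phi(u)}q_t(u,y)$. By \eqref{eq:FK},
\[
k_t(u,y)=g_t(y-u)\,\E\exp\Big[-\int_0^tG\big(u+\tfrac st(y-u)+B^0_s\big)ds\Big],
\]
where $B^0$ is a bridge from $0$ to $0$. As $G$ and $\nabla G$ are bounded, $k_t\lesssim\bg_t$ and $|\nabla_uk_t|\lesssim t^{-1/2}\bg_t$. Duhamel's formula reads
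\[
k_t(\cdot,y)-g_t(y-\cdot)=-\int_0^tg_s*\big(Gk_{t-s}(\cdot,y)\big)\,ds .
\]
Placing one derivative on each factor of the convolution gives
\[
|\nabla_u^2(k_t-g_t)|\lesssim\int_0^ts^{-1/2}(t-s)^{-1/2}ds\ \bg_t\lesssim\bg_t .
\]
Now write $q_t=ak_t$ with $a=e^{\phi(u)-\phi(y)}$. We have $|a-1|\le|y-u|e^{|y-u|}$ and $|\nabla_ua|+|\nabla_u^2a|\le Ce^{|y-u|}$. Both derivative bounds follow from the Leibniz rule.

\section{Proof of Lemma \ref{lem:gap}}\label{app:gap}

For $N$ below any fixed $N_0$, the reversible kernel $\frac1N\sum_iE_i$ has a spectral gap bounded below, by Remark \ref{rem:doeblin} and the spectral theorem. We may therefore take $n=N-1$ large.

Fix $i\ne j$, and condition on all particles except $x=x_i$ and $y=x_j$. Until the last paragraph, expectations are conditional. The pair has density proportional to
\[
\varrho_0(x)\varrho_0(y)\big(1-K_n(x-y)/n\big),\qquad K_n=n(1-e^{-K/n}),
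\]
where $\varrho_0\le C$ is a probability density, as in \eqref{eq:Gamma}. We have $0\le K_n\le K$ and $\|K-K_n\|_1\le\|K\|_2^2/(2n)$. The normalizing constant is $1+O(1/n)$, and the common marginal $\varrho$ of $x$ and $y$ satisfies $\varrho/\varrho_0=1+O(1/n)$ uniformly.

Let $a,b\in L^2(\varrho)$ have mean zero. Then $\int a\varrho_0=O(\|a\|/n)$, and likewise for $b$. Young's inequality gives
\begin{gather}\label{eq:corr}
\E[a(x)b(y)]=-\frac1n\langle a\varrho,K*(b\varrho)\rangle+O(n^{-2}\|a\|\|b\|),
\end{gather}
where $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\T^d)$. So the self-adjoint operator $\mathsf Ma(y)=\E[a(x)|y]$ has norm $O(1/n)$ on mean-zero functions. In particular the functions $c+a(x)+b(y)$ form a closed subspace.

Projecting onto this subspace, write $F=c+a(x)+b(y)+r(x,y)$, with $a,b$ of mean zero and $\E[r|x]=\E[r|y]=0$. Then
\[
\Pi_iF=a(x)-\mathsf Ma(y)+r,\qquad \Pi_jF=b(y)-\mathsf Mb(x)+r .
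\]
It follows that $\|a\|\le2\|\Pi_iF\|$, $\|b\|\le2\|\Pi_jF\|$, and
\begin{gather}\label{eq:pair}
\E[\Pi_iF\,\Pi_jF]=\E r^2-\E[a(x)b(y)]+\int a\,(\mathsf M^3b)\,\varrho\,dx .
\end{gather}

Define $v_i=(\Pi_iF)\,\pi_i$, viewed as an element of $L^2(\T^d)$ in the variable $x_i$. It depends only on the other particles, and $\E\|v_i\|_2^2\le C\|\Pi_iF\|^2$. Under the present conditioning, $v_i$ is a function of $y$ and $v_j$ is a function of $x$. Their means are $\E v_i=(a-\mathsf M^2a)\varrho$ and $\E v_j=(b-\mathsf M^2b)\varrho$. Applying $\|\mathsf M\|=O(1/n)$ to the coordinates of $v_i$ and $K*v_j$ in an orthonormal basis, we find
\[
\E\langle v_i,K*v_j\rangle=\langle a\varrho,K*(b\varrho)\rangle+O\big(n^{-1}\|\Pi_iF\|\|\Pi_jF\|\big).
\]
Together with \eqref{eq:corr} and \eqref{eq:pair}, this yields
\[
\E[\Pi_iF\,\Pi_jF]\ge\frac1n\,\E\langle v_i,K*v_j\rangle-\frac C{n^2}\big(\|\Pi_iF\|^2+\|\Pi_jF\|^2\big).
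\]

Now remove the conditioning and sum over $i\ne j$. Since $K$ is positive semidefinite,
\[
\sum_{i\ne j}\langle v_i,K*v_j\rangle\ge-\sum_i\langle v_i,K*v_i\rangle\ge-C\sum_i\|v_i\|_2^2 .
\]
Hence $\mathcal L=\sum_i\Pi_i$ satisfies $\mathcal L^2\ge(1-C/n)\mathcal L$ on $L^2(\pi)$. Its kernel consists of the constants, because $\pi$ is equivalent to Lebesgue measure. Its spectral gap is therefore at least $1-C/n\ge1/2$ for large $N$.

\end{document}
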